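\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,booktabs,tabularx,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\RA}{\texttt{RA-UCB}}

\title{\bfseries A Short Regret Analysis for Resource Allocation\\ with Censored Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of repeatedly splitting a budget among $K$ arms, each of which pays only if it is active and receives at least a hidden random threshold. Montanari, Fiegel, Pla, Saha and Perchet proved that their algorithm \RA{} has regret $\widetilde{\mathcal O}(\sqrt T)$, and $\mathcal O((\log T)^2)$ under strong concavity. We prove both bounds in under two pages, for the same algorithm, with weaker hypotheses and smaller constants. The idea is to analyze a fictitious run in which the feedback is never censored below a fixed level. In that run the sample counts are exactly binomial, and the confidence intervals follow directly from the Hoeffding--Azuma inequality. Whenever those intervals are correct, the fictitious run coincides with the real one.
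\end{abstract}

\section{Introduction}

We study a learner who divides a resource among several options, round after round, and sees how much an option needed only when that option succeeds. Examples include answering time in a quiz and impressions in an advertising campaign. A failure is ambiguous: the option may have received too little, or it may have been unable to succeed at all.

Montanari et al.~\cite{MFPSP} introduced this model together with the algorithm \RA. Their main theorem bounds its regret by $\widetilde{\mathcal O}(\sqrt T)$. The difficulty is a circular dependence. The estimates are accurate only if past allocations were large enough, and the allocations are large enough only if past estimates were accurate. We remove this dependence before doing any probability, by inserting a single maximum into the recursion that defines the algorithm.

\subsection{Related Works}

Allocation with semi-bandit feedback was studied by Lattimore et al.~\cite{LCS}, and with censoring by thresholds by Verma et al.~\cite{VHRS}. Bachoc et al.~\cite{BCCC} obtain square-root and polylogarithmic rates when the success curves are known. Their results do not cover \RA, which must learn these curves.

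The closest work is \cite{MFPSP}, which contains the only analysis of \RA{} that we know of. The model, the estimators and the algorithm are theirs. We also keep two of their observations: correct confidence intervals force a large allocation to the boosted arm, and the error in the activation estimate splits into sampling noise and threshold error. Their Lemma~E.1 uses a coupling too, but only for the sample counts, and it plays no part in their proof of concentration. All numbered references to \cite{MFPSP} are to the version with a truncation level $b$.

Our remaining tools are classical. Comparing two processes that agree until a bad event occurs is a standard device, known in cryptography as an identical-until-bad argument \cite{BR}. The formula for $\E[1/(n+1)]$ with $n$ binomial appears in \cite{CS}. The quadratic cost of perturbing a strongly concave objective is familiar from optimization \cite{BS}, and it also underlies the fast rates in \cite{BCCC,MFPSP}.

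\subsection{Contributions}

In Section~\ref{sec:bounds}, we recover the \emph{square-root bound} \cite[Theorem~4.5]{MFPSP} and its \emph{polylogarithmic refinement} \cite[Theorem~4.6]{MFPSP}. No lemma of \cite{MFPSP} is used, and the only concentration result we quote is the Hoeffding--Azuma inequality. The table shows what happens to each part of the original argument.

\begin{center}
\small
\begin{tabularx}{\linewidth}{@{}lXX@{}}
\toprule
Step & In \cite{MFPSP} & Here\\
\midrule
Threshold estimate & Purpose-built exponential supermartingale and a union bound over the sample count (Lemma~C.2) & Hoeffding's inequality for i.i.d.\ variables\\[2pt]
Circular dependence & Concentration restricted to nested good events, summed over the first failure (Lemma~4.2, Appendix~E) & One event, bounded unconditionally in the fictitious run\\[2pt]
Sample counts & Coupling with extra uniform variables, then a Chernoff bound (Lemma~E.1) & The count is exactly binomial\\[2pt]
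Square-root rate & Four-term decomposition with a separate bias condition (Appendix~E) & One uniform bound on the objective\\[2pt]
Fast rate & KKT conditions, smoothness and stability of the maximizer (Appendix~F) & Completing a square\\
\bottomrule
\end{tabularx}
\end{center}

The shorter proof also gives slightly more. The condition $bL_\lambda/L_\mu\ge\sqrt{8/3}$ relaxes to $bL_\lambda/L_\mu\ge1$, the fast rate needs no upper bound on the curvature, and the constants decrease (Remark~\ref{rem:compare}). The lower bound and the unknown-budget extension in \cite{MFPSP} are separate results, which we do not revisit.

\section{The Known Budget Model}

There are $K$ arms, $T$ rounds and a budget $B$ per round. In round $t$, arm $i$ has a threshold $X_{t,i}\ge0$ with distribution function $G(\cdot,\lambda_i)$, and an independent Bernoulli activation $Y_{t,i}$ with mean $p_i$. Different rounds are independent. The parameters $p_i$ and $\lambda_i\in\Lambda=[m/B,M/B]$ are unknown. For every $x\in[0,B]$, the known function $G(x,\cdot)$ is non-decreasing and $L_\lambda$-Lipschitz on $\Lambda$.

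The learner picks $\bm x_t$ in $\mathcal X=\{\bm x\in\mathbb R_+^K:\sum_i x_i\le B\}$. Arm $i$ succeeds if $Y_{t,i}=1$ and $X_{t,i}\le x_{t,i}$. The learner then sees the successful arms and their thresholds. The expected number of successes under an allocation $\bm x$ is
\[
F(\bm x)=\sum_{i=1}^K p_iG(x_i,\lambda_i).
\]
With $\bm x^*$ a maximizer of $F$ on $\mathcal X$, the expected regret is
\[
\E[\mathcal R_T]=\sum_{t=1}^T\E[r_t],\qquad r_t=F(\bm x^*)-F(\bm x_t)\in[0,K].
\]
Logarithms are natural. We take $T\ge3$, since for $T\le2$ the regret is at most $KT\le4K/T$ and both theorems below are trivial.

\section{\RA{} Algorithm}

Sections~\ref{sec:lambda}--\ref{sec:algo} recall the algorithm of \cite{MFPSP} and those of its hypotheses that we need.

\subsection{Estimation of $\lambda_i$}\label{sec:lambda}

\begin{assumption}\label{ass:b}
A level $b\in(0,B]$ with $\min_i x_i^*\ge b$ is known.
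\end{assumption}

As in \cite{MFPSP}, the quantities $C_b=G(b,m/B)$ and $q_i=p_iG(b,\lambda_i)$ are taken to be positive.

\begin{assumption}\label{ass:mu}
The truncated mean $\mu(\lambda)=\E[X\mid X\le b]$, where $X\sim G(\cdot,\lambda)$, is continuous on $\Lambda$. For some $L_\mu>0$, it satisfies $|\mu(\lambda)-\mu(\lambda')|\ge L_\mu|\lambda-\lambda'|$ for all $\lambda,\lambda'\in\Lambda$.
\end{assumption}

Each round $t$ serves to estimate one arm $i_t$, fixed in advance, and is called a \emph{candidate round} of that arm. During the first $t_0=K\lfloor\log T\rfloor$ rounds, each arm in turn has $\lfloor\log T\rfloor$ candidate rounds. Afterwards, $i_t$ cycles through $1,\dots,K$. Write $(X_t,Y_t)$ for $(X_{t,i_t},Y_{t,i_t})$. In round $t$ the algorithm records
\begin{equation}\label{eq:a}
a_t=x_{t,i_t},
\end{equation}
together with the observable quantities
\begin{equation}\label{eq:record}
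f_t=Y_t\ind\{X_t\le a_t\},\qquad W_t=f_t\ind\{X_t\le b\le a_t\},\qquad W_tX_t.
\end{equation}
Let $S_i(c)$ be the set of the first $c$ candidate rounds of arm $i$. The estimate of $\lambda_i$ from these rounds is given by
\[
n_i(c)=\sum_{u\in S_i(c)}W_u,\qquad
\hat\mu_i(c)=\frac1{n_i(c)}\sum_{u\in S_i(c)}W_uX_u,\qquad
\hat\lambda_i(c)=\mu^{-1}\bigl(\Pi(\hat\mu_i(c))\bigr),
\]
where $\Pi$ is the projection onto the interval $\mu(\Lambda)$. If $n_i(c)=0$, then $\hat\lambda_i(c)$ is any fixed point of $\Lambda$.

\subsection{Estimation of $p_i$}

The same rounds give
\[
\hat p_i(c)=\min\left\{1,\ \frac{\sum_{u\in S_i(c)}f_u}{\sum_{u\in S_i(c)}G(a_u,\hat\lambda_i(c))}\right\}.
\]
Set
\[
\rho(n)=\sqrt{\frac{3\log T}{2n}},\qquad \rho(0)=\infty,\qquad
\beta_\lambda=\frac b{L_\mu},\qquad \beta_p=\frac{2L_\lambda\beta_\lambda}{C_b}.
\]
Dropping the argument $c$, the two confidence intervals of arm $i$ are
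\begin{equation}\label{eq:intervals}
\begin{aligned}
{}[\lambda_i^-,\lambda_i^+]&=\{\lambda\in\Lambda:\ |\lambda-\hat\lambda_i|\le\beta_\lambda\rho(n_i)\},\\
{}[p_i^-,p_i^+]&=\{p\in[0,1]:\ |p-\hat p_i|\le\beta_p\rho(n_i)\}.
\end{aligned}
\end{equation}
We call an interval \emph{correct} if it contains the true parameter.

\subsection{Algorithm}\label{sec:algo}

The algorithm optimizes a surrogate $\widetilde G(x,\lambda,\lambda')$ of $G$.

\begin{property}\label{prop:surrogate}
For all $x\in[0,B]$ and $\lambda,\bar\lambda,\bar\lambda'\in\Lambda$,
\[
|\widetilde G(x,\bar\lambda,\bar\lambda')-G(x,\lambda)|\le\widetilde L\max\{|\bar\lambda-\lambda|,|\bar\lambda'-\lambda|\}.
\]
\end{property}

In particular, $\widetilde G(x,\lambda,\lambda)=G(x,\lambda)$. Items (i) and (v) of \cite[Property~1]{MFPSP}, consistency and Lipschitz continuity, give this property with $\widetilde L=L_{\widetilde\lambda}+L_{\widetilde\lambda'}$.

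\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm} \RA{} \cite{MFPSP}.

\smallskip
\emph{Initialization phase} ($t\le t_0$). Give the whole budget to $i_t$ and record \eqref{eq:a}--\eqref{eq:record}.

\smallskip
\emph{Main phase} ($t>t_0$).
\begin{enumerate}
\item For each arm $k$, compute the intervals \eqref{eq:intervals} from its first $c_{t,k}$ candidate rounds.
\item Boost $i_t$: let $(\bar\lambda_k,\bar\lambda_k',\bar p_k)$ be $(\lambda_k^-,\lambda_k^+,p_k^+)$ if $k=i_t$, and $(\lambda_k^+,\lambda_k^-,p_k^-)$ otherwise.
\item Play a maximizer $\bm x_t\in\mathcal X$ of $\widetilde F_t(\bm x)=\sum_k\bar p_k\widetilde G(x_k,\bar\lambda_k,\bar\lambda_k')$ and record \eqref{eq:a}--\eqref{eq:record}.
\end{enumerate}
\end{minipage}}
\end{center}

The maximizer comes from an oracle, which is a fixed measurable function of the parameters in step~2. The number $c_{t,k}$ counts the candidate rounds of $k$ that precede either the current cycle \cite[Algorithm~1]{MFPSP} or the current round \cite[Algorithm~2]{MFPSP}. Our proof covers both conventions. Each arm has $\lceil t/K\rceil-1$ candidate rounds before the current cycle, so in either case $c_{t,k}$ is deterministic and
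\begin{equation}\label{eq:count}
c_{t,k}+1\ge t/K.
\end{equation}

The last standing hypothesis of \cite{MFPSP} concerns the oracle.

\begin{assumption}[Oracle Monotonicity]\label{ass:oracle}
Whenever the parameters in step~2 come from correct intervals, the oracle gives the boosted arm $i$ at least $x_i^*$.
\end{assumption}

For concave models this is automatic. The next lemma is a form of \cite[Lemma~4.3]{MFPSP}. It is not needed for the regret bounds, and we include it for completeness.

\begin{lemma}\label{lem:oracle}
Suppose that $\widetilde g(x,\lambda,\lambda')=\partial_x\widetilde G(x,\lambda,\lambda')$ is non-negative, non-increasing in $\lambda$ and non-decreasing in $\lambda'$. If each $G(\cdot,\lambda_k)$ is strictly concave on $[0,B]$, then every oracle satisfies Assumption~\ref{ass:oracle}.
\end{lemma}

The proof is in Appendix~\ref{app:oracle}.

\subsection{Regret Upper Bounds}\label{sec:bounds}

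\begin{theorem}\label{thm:sqrt}
Suppose that Assumptions~\ref{ass:b}--\ref{ass:oracle} and Property~\ref{prop:surrogate} hold, and that $bL_\lambda/L_\mu\ge1$. Then \RA{} satisfies
\[
\E[\mathcal R_T]\le C_{\mathrm{sqrt}}\sqrt{KT\log T}+K^2\log T+\frac{4K}T,
\qquad
C_{\mathrm{sqrt}}=\sqrt{192}\,(\beta_p+\widetilde L\beta_\lambda)\sum_{i=1}^K\frac1{\sqrt{q_i}}.
\]
\end{theorem}

The proof replaces \eqref{eq:a} by $a_t=\max\{x_{t,i_t},b\}$. After this change, the counts $n_i(c)$ and the estimates $\hat\lambda_i(c)$ no longer depend on the allocations, and the denominator of $\hat p_i(c)$ is always at least $cC_b$. Concentration is then immediate. On the resulting good event, Oracle Monotonicity shows that the change had no effect. Appendices~\ref{app:conc} and~\ref{app:sqrt} give the complete proof.

The fast rate requires curvature.

\begin{assumption}\label{ass:curv}
The surrogate is differentiable in $x$ on $[0,B]$, with derivative $\widetilde g$, and there are positive constants $\sigma,G_{\max},L_g$ such that:
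\begin{enumerate}
\item[(i)] each function $p_iG(\cdot,\lambda_i)$ is $\sigma$-strongly concave on $[0,B]$;
\item[(ii)] for all arguments, $|\widetilde g|\le G_{\max}$ and
$|\widetilde g(x,\bar\lambda,\bar\lambda')-\widetilde g(x,\lambda,\lambda)|\le L_g\max\{|\bar\lambda-\lambda|,|\bar\lambda'-\lambda|\}$.
\end{enumerate}
\end{assumption}

Assumption~4 of \cite{MFPSP} implies this with $\sigma=p_{\min}\mu_G$ and $L_g=L_{g,\lambda}+L_{g,\lambda'}$.

\begin{theorem}\label{thm:log}
If Assumption~\ref{ass:curv} holds in addition to the hypotheses of Theorem~\ref{thm:sqrt}, then \RA{} satisfies
\[
\E[\mathcal R_T]\le C_{\log}\bigl((\log T)^2+\log T\bigr)+K^2\log T+\frac{4K}T,
\qquad
C_{\log}=\frac{6K}\sigma(G_{\max}\beta_p+L_g\beta_\lambda)^2\sum_{i=1}^K\frac1{q_i}.
\]
\end{theorem}

Only the last step of the proof changes: the regret of a round is now quadratic in the lengths of the intervals (Appendix~\ref{app:log}).

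\begin{remark}[Comparison of constants]\label{rem:compare}
In our notation, the constants in Appendices~E and~F of \cite{MFPSP} are
\[
\sqrt{384}\sum_i\left(\frac{2\beta_p}{\sqrt{q_i}}+\frac{(\widetilde L+L_\lambda+2L_\Delta)\beta_\lambda}{q_i}\right)\ge\sqrt2\,C_{\mathrm{sqrt}}
\qquad\text{and}\qquad
\frac{5L_G}{\sigma}\,C_{\log}\ge5\,C_{\log}.
\]
Here $L_\Delta$ is their bias constant and $L_G\ge\sigma$ is their smoothness constant. Their additive term is $K^2\log T+6K^2$. Theorems~\ref{thm:sqrt} and~\ref{thm:log} therefore imply their Theorems~4.5 and~4.6, including the explicit dependence on every parameter.
\end{remark}

\section{Conclusion and Future Directions}

Both regret bounds for \RA{} follow from one comparison with a less censored run. The proof uses boosting and Oracle Monotonicity only to ensure that $x_{t,i_t}\ge b$. Suppose that one modifies the algorithm so that step~3 maximizes over $\{\bm x\in\mathcal X:\min_i x_i\ge b\}$. This set is convex and contains $\bm x^*$, and the two runs then always agree. The same proofs thus give both bounds for this variant without Assumption~\ref{ass:oracle}. Our argument still needs a known level $b$, and it would be interesting to find an equally short one when some arms receive nothing at the optimum.

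\clearpage
\appendix
\begin{center}
{\Large\bfseries Supplementary Materials}
\end{center}

\section{Concentration Inequalities for the Estimators}\label{app:conc}

We use the Hoeffding--Azuma inequality \cite{Hoeffding,Azuma} in the following form \cite[Lemma~A.7]{CBL}. If $Z_1,\dots,Z_k\in[0,1]$ are adapted to a filtration $(\mathcal H_s)$ and $\varepsilon>0$, then
\begin{equation}\label{eq:HA}
\Prob\left(\Bigl|\frac1k\sum_{s=1}^k\bigl(Z_s-\E[Z_s\mid\mathcal H_{s-1}]\bigr)\Bigr|>\varepsilon\right)\le2e^{-2k\varepsilon^2}.
\end{equation}
For $\varepsilon=\rho(k)$, the right-hand side is $2T^{-3}$.

\paragraph{The topped-up run.}
Run the algorithm a second time, with the same oracle and the same variables $(X_{t,i},Y_{t,i})$, but replace \eqref{eq:a} by
\[
a_t=\max\{x_{t,i_t},\,b\}.
\]
This value is used both in \eqref{eq:record} and in $\hat p_i$. The run exists only for the analysis, so it may use feedback that the learner could not see. \emph{In Appendices~\ref{app:conc}--\ref{app:log}, every random quantity except $\mathcal R_T$ refers to this topped-up run.} Since $a_t\ge b$, we always have
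\begin{equation}\label{eq:key}
W_t=Y_t\ind\{X_t\le b\}\qquad\text{and}\qquad G(a_t,\lambda)\ge C_b\quad\text{for all }\lambda\in\Lambda.
\end{equation}
Let $\mathcal G$ be the event that the intervals \eqref{eq:intervals} are correct for every arm $i$ and every $c$ from $1$ to its number of candidate rounds. Recall the hypothesis $L_\lambda\beta_\lambda\ge1$.

\begin{lemma}\label{lem:good}
We have $\Prob(\mathcal G)\ge1-4T^{-2}$, and on $\mathcal G$ the topped-up run coincides with the real run.
\end{lemma}

\begin{proof}
Fix $i$ and $c$. Write $n=n_i(c)$, and let $u$ range over $S_i(c)$.

Condition on the indicators $(W_u)_u$, which determine $n$. By \eqref{eq:key}, the $n$ thresholds with $W_u=1$ are then i.i.d.\ in $[0,b]$ with mean $\mu(\lambda_i)$. So by \eqref{eq:HA}, outside an event of probability at most $2T^{-3}$, either $n=0$ or $|\hat\mu_i-\mu(\lambda_i)|\le b\rho(n)$. The projection $\Pi$ cannot increase this error. By Assumption~\ref{ass:mu}, in both cases
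\begin{equation}\label{eq:lam}
|\hat\lambda_i-\lambda_i|\le\beta_\lambda\rho(n).
\end{equation}

Now drop the conditioning. The variables of the rounds before $u$ determine $a_u$, and given these variables $f_u$ has mean $p_iG(a_u,\lambda_i)$. So by \eqref{eq:HA}, outside another event of probability at most $2T^{-3}$,
\begin{equation}\label{eq:f}
\Bigl|\sum_u\bigl(f_u-p_iG(a_u,\lambda_i)\bigr)\Bigr|\le c\rho(c).
\end{equation}
When \eqref{eq:lam} and \eqref{eq:f} hold, \eqref{eq:key} and the Lipschitz continuity of $G$ give
\[
|\hat p_i-p_i|
\le\frac{\bigl|\sum_u\bigl(f_u-p_iG(a_u,\hat\lambda_i)\bigr)\bigr|}{cC_b}
\le\frac{\rho(c)+L_\lambda\beta_\lambda\rho(n)}{C_b}
\le\beta_p\rho(n),
\]
where the last step uses $n\le c$ and $L_\lambda\beta_\lambda\ge1$. There are $T$ pairs $(i,c)$, one for each round, so a union bound proves the first claim.

On $\mathcal G$, we have $x_{t,i_t}\ge b$ in every round. Indeed, $x_{t,i_t}=B$ during initialization, and $x_{t,i_t}\ge x^*_{i_t}\ge b$ afterwards by Assumptions~\ref{ass:oracle} and~\ref{ass:b}. Thus $a_t=x_{t,i_t}$ for all $t$. The topped-up run then obeys the recursion that defines the real run, so the two are equal.
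\end{proof}

For $t>t_0$, put $w_{t,i}=\min\{1,\,2\rho(n_i(c_{t,i}))\}$.

\begin{lemma}\label{lem:width}
The intervals for $\lambda_i$ and $p_i$ used in round $t>t_0$ have lengths at most $\beta_\lambda w_{t,i}$ and $\beta_pw_{t,i}$, respectively, and
\[
\E[w_{t,i}^2]\le\frac{12K\log T}{q_i\,t}.
\]
\end{lemma}

\begin{proof}
Since $\mu$ takes values in $[0,b]$, Assumption~\ref{ass:mu} shows that $\Lambda$ has length at most $\beta_\lambda$. Also, $[0,1]$ has length $1\le\beta_p$. Together with \eqref{eq:intervals}, this proves the first claim.

Let $c=c_{t,i}$ and $n=n_i(c)$. Then $w_{t,i}^2\le12\log T/(n+1)$, including when $n=0$. By \eqref{eq:key}, $n$ is binomial with parameters $c$ and $q_i$. Using $\frac1{k+1}\binom ck=\frac1{c+1}\binom{c+1}{k+1}$ and then \eqref{eq:count},
\[
\E\Bigl[\frac1{n+1}\Bigr]=\frac{1-(1-q_i)^{c+1}}{(c+1)q_i}\le\frac K{q_i\,t}.\qedhere
\]
\end{proof}

\section{How to get Regret of $\widetilde{\mathcal O}(\sqrt T)$}\label{app:sqrt}

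\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
In the real run, initialization costs at most $Kt_0\le K^2\log T$. By Lemma~\ref{lem:good}, the complement of $\mathcal G$ contributes at most $KT\cdot4T^{-2}$, and on $\mathcal G$ the two runs agree. Hence
\begin{equation}\label{eq:reduce}
\E[\mathcal R_T]\le K^2\log T+\frac{4K}T+\sum_{t_0<t\le T}\E[r_t\ind_{\mathcal G}].
\end{equation}
On $\mathcal G$, the true parameters and those chosen in round $t$ lie in the same intervals. By Lemma~\ref{lem:width},
\begin{equation}\label{eq:close}
|\bar p_i-p_i|\le\beta_pw_{t,i},\qquad
\max\{|\bar\lambda_i-\lambda_i|,|\bar\lambda_i'-\lambda_i|\}\le\beta_\lambda w_{t,i}.
\end{equation}
Let $A=\beta_p+\widetilde L\beta_\lambda$. Write $\bar p_i\widetilde G-p_iG=(\bar p_i-p_i)G+\bar p_i(\widetilde G-G)$, and recall that $G$ and $\bar p_i$ lie in $[0,1]$. Property~\ref{prop:surrogate} and \eqref{eq:close} then give $|\widetilde F_t-F|\le A\sum_iw_{t,i}$ on all of $\mathcal X$. Since $\bm x_t$ maximizes $\widetilde F_t$, it follows that $r_t\le2A\sum_iw_{t,i}$ on $\mathcal G$. Jensen's inequality, Lemma~\ref{lem:width} and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ now yield
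\[
\sum_{t_0<t\le T}\E[r_t\ind_{\mathcal G}]
\le2A\sum_{i=1}^K\sum_{t=1}^T\sqrt{\frac{12K\log T}{q_i\,t}}
\le C_{\mathrm{sqrt}}\sqrt{KT\log T}.\qedhere
\]
\end{proof}

\section{How to get Regret of $\mathcal O((\log T)^2)$}\label{app:log}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Fix $t>t_0$. Let $\bm d=\bm x^*-\bm x_t$ and $\bm e=\nabla F(\bm x_t)-\nabla\widetilde F_t(\bm x_t)$. Since $\bm x_t$ maximizes $\widetilde F_t$ on a convex set containing $\bm x^*$, we have $\langle\nabla\widetilde F_t(\bm x_t),\bm d\rangle\le0$. The strong concavity of $F$ therefore gives
\[
r_t\le\langle\nabla F(\bm x_t),\bm d\rangle-\frac\sigma2\|\bm d\|_2^2
\le\langle\bm e,\bm d\rangle-\frac\sigma2\|\bm d\|_2^2
\le\frac{\|\bm e\|_2^2}{2\sigma}.
\]
Let $A'=G_{\max}\beta_p+L_g\beta_\lambda$. On $\mathcal G$, Assumption~\ref{ass:curv}(ii) and \eqref{eq:close} give $|e_i|\le A'w_{t,i}$. By Lemma~\ref{lem:width} and $\sum_{t\le T}1/t\le1+\log T$,
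\[
\sum_{t_0<t\le T}\E[r_t\ind_{\mathcal G}]
\le\frac{(A')^2}{2\sigma}\sum_{i=1}^K\sum_{t=1}^T\frac{12K\log T}{q_i\,t}
\le C_{\log}\bigl((\log T)^2+\log T\bigr).
\]
Substituting into \eqref{eq:reduce} completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}

\begin{proof}
We follow the exchange argument of \cite{MFPSP}, without its Lagrange multipliers. Let $i$ be the boosted arm and $\bar{\bm x}$ a maximizer of the surrogate objective. Put $h_k=p_k\widetilde g(\cdot,\lambda_k,\lambda_k)$ and $\bar h_k=\bar p_k\widetilde g(\cdot,\bar\lambda_k,\bar\lambda_k')$. Each $h_k$ is non-negative and strictly decreasing. Correct intervals give $\bar h_i\ge h_i$, and $\bar h_j\le h_j$ for $j\ne i$.

Suppose that $\bar x_i<x_i^*$. Then $\bar h_i(\bar x_i)>h_i(x_i^*)\ge0$, so $\bar{\bm x}$ spends the whole budget. Hence $\bar x_j>x_j^*$ for some $j\neq i$. Moving budget from $i$ to $j$ cannot improve $\bm x^*$, so $h_i(x_i^*)\ge h_j(x_j^*)$. Therefore
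\[
\bar h_i(\bar x_i)>h_i(x_i^*)\ge h_j(x_j^*)\ge h_j(\bar x_j)\ge\bar h_j(\bar x_j).
\]
Moving a little budget from $j$ to $i$ then increases the surrogate objective at $\bar{\bm x}$, a contradiction.
\end{proof}

\end{document}
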